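\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\usepackage[authoryear,round]{natbib}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\Tor}{T_{oracle}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof of Oracle Optimality in\\ Semi-supervised High-dimensional Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider estimation of the signal level in a linear model whose covariate distribution is known. Livne, Azriel and Goldberg proved that a quadratic correction of the naive U-statistic has the smallest variance among all corrections by centered sample moments of the covariates. We prove this theorem in a few lines, by observing that the terms of the corrected estimator that contain a given observation have mean zero conditionally on its covariates. The proof evaluates one conditional expectation and uses no auxiliary result. It is exact for every sample size and dimension, and it covers all square-integrable additive corrections.
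\end{abstract}

\section{Introduction}

The signal level $\tau^2$ of a regression model is the part of the variance of the response that the covariates account for. It is hard to estimate when the covariates outnumber the observations and the coefficients are not sparse. Unlabeled data can help. If they determine the covariate distribution, then any sample moment of the covariates can be centered exactly. The result is a \emph{zero-estimator}, a statistic with mean zero, which may be added to an unbiased estimator in order to lower its variance.

\citet{Dicker} constructed moment estimators of $\tau^2$ for Gaussian covariates, and \citet{KV} studied a closely related U-statistic, here called the naive estimator. \citet{LAG} asked which linear combination of centered sample moments improves the naive estimator the most. Their main result, Theorem~2 of that paper, says that an explicit combination of second moments is optimal, so that moments of other orders add nothing. They first establish a covariance criterion for optimality. They then verify it for an arbitrary monomial by expanding two covariances in mixed moments and matching the expansions, for two covariates and then in general. Their approach is developed further in \citet{Livne} and \citet{LAG2}.\footnote{Statement numbers and comparisons refer to the 2021 arXiv version of \citet{LAG}. We have not examined the proofs in its journal version or in these two later works.}

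The closest general ideas concern projections. \citet{Hoeffding} and \citet{Hajek} approximated a statistic by a sum of its conditional expectations given single observations; see \citet[Chapters 11--12]{vdV}. \citet{ZBC} used the regression function as an oracle correction in semi-supervised estimation of a mean. \citet{CF} identified the conditional expectation given the always-observed variables as the best correction of a complete-case estimator. \citet{KWBN} derived an oracle semi-supervised U-statistic from the Hoeffding decomposition, and their Lemma~2 shows that its correction minimizes the asymptotic variance. For the inner-product kernel and infinitely many unlabeled observations, their statistic is the estimator studied here. This suggests a second route to the theorem: form the Hoeffding decomposition, regress its linear part on the covariates, and use the orthogonality of the remainder to obtain a finite-sample statement.

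The proof in this note needs less than either route. It has no moment expansions, no optimality criterion, no Hoeffding decomposition and no case distinctions. We collect the terms of the corrected estimator that contain one observation and see that their conditional mean is zero. The idea of conditioning on a single observation belongs to Hoeffding and H\'ajek; our contribution is the reduction of the theorem to this one cancellation. The same argument gives optimality over a larger family under weaker moment assumptions, and the exact variance reduction for dependent covariates.

Section~\ref{sec:naive} fixes the model and recalls the naive estimator. Section~\ref{sec:oracle} illustrates the idea and states the theorem, and Section~\ref{sec:disc} discusses its scope. Complete proofs are in the Appendix.

\section{The Naive Estimator}\label{sec:naive}

\subsection{Preliminaries}

Let $n\ge2$ and $p\ge1$. The data are independent copies $(X_i,Y_i)$, $i=1,\dots,n$, of a pair $(X,Y)\in\mathbb R^p\times\mathbb R$ satisfying
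\begin{equation}\label{model}
Y=\beta^TX+\epsilon,\qquad E(\epsilon\mid X)=0,\qquad E(\epsilon^2)<\infty .
\end{equation}
The noise may be heteroscedastic. As in \citet{LAG}, the law of $X$ is known and has been standardized so that $E(X)=\mathbf 0$ and $\cov(X)=\mathbf I$. The signal level is then
\[
\tau^2=E\big[(\beta^TX)^2\big]=\|\beta\|^2 .
\]
Variances of integrable random variables take values in $[0,\infty]$.

\subsection{The Estimator in Vector Form}

The vectors $W_i=X_iY_i$ are independent, and they are integrable by the Cauchy--Schwarz inequality. Their common mean is $E(XX^T)\beta=\beta$. Hence the \emph{naive estimator}
\begin{equation}\label{naive}
\hat\tau^2=\frac1{n(n-1)}\sum_{i\ne k}W_i^TW_k,
\end{equation}
where the sum runs over ordered pairs, is unbiased for $\tau^2$. We write
\[
\overline W_{-i}=\frac1{n-1}\sum_{k\ne i}W_k
\]
for the average with observation $i$ left out. It has mean $\beta$ and is independent of $(X_i,Y_i)$.

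\section{Oracle Estimator}\label{sec:oracle}

Section~\ref{sec:zero} defines optimality and the families of corrections. Section~\ref{sec:ill} shows the idea with one covariate, and Section~\ref{sec:opt} gives the general result.

\subsection{Families of Zero-Estimators}\label{sec:zero}

\begin{definition}[\citealp{LAG}]
Let $T$ be an unbiased estimator, let $\mathcal F$ be a linear space of zero-estimators, and let $g^*\in\mathcal F$, where the choice of $g^*$ may depend on the unknown parameters. Then $T+g^*$ is an \emph{optimal oracle estimator} (OOE) with respect to $\mathcal F$ if, at every parameter value, $\var(T+g^*)\le\var(T+g)$ for all $g\in\mathcal F$.
\end{definition}

When $X$ has moments of all orders, \citet{LAG} take the space $\mathcal G$ of finite linear combinations of the centered sample moments
\[
\frac1n\sum_{i=1}^n\Big[X_{i1}^{k_1}\cdots X_{ip}^{k_p}-E\big(X_{i1}^{k_1}\cdots X_{ip}^{k_p}\big)\Big],
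\qquad (k_1,\dots,k_p)\in\mathbb N_0^p .
\]
Under that assumption, $\mathcal G$ is contained in the space of \emph{additive} zero-estimators,
\[
\mathcal A=\Big\{\sum_{i=1}^n f_i(X_i):\ E[f_i(X)]=0,\ E[f_i(X)^2]<\infty\Big\}.
\]

\subsection{Illustration of the Argument}\label{sec:ill}

\begin{example}[$p=1$]
Observation $i$ enters $\hat\tau^2$ only through $\frac2nX_iY_i\overline W_{-i}$. Hold $X_i$ fixed and average over everything else. Then $Y_i$ becomes $\beta X_i$ and $\overline W_{-i}$ becomes $\beta$, which leaves $\frac2n\beta^2X_i^2$. Once this quadratic is subtracted, the conditional mean of the estimator no longer depends on $X_i$. Thus nothing remains that could be correlated with $X_i^3$, $X_i^4$ or any other function of $X_i$.
\end{example}

\subsection{Optimality of the Oracle Estimator}\label{sec:opt}

The estimator of \citet{LAG} is $\Tor=\hat\tau^2+g^*$, where
\begin{equation}\label{gstar}
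g^*=-2\sum_{j,j'=1}^p\beta_j\beta_{j'}\,\frac1n\sum_{i=1}^n\big[X_{ij}X_{ij'}-E(X_{ij}X_{ij'})\big]
=-\frac2n\sum_{i=1}^n\big[(\beta^TX_i)^2-\tau^2\big].
\end{equation}
The first expression is their definition, and the second results from summing over $j$ and $j'$. Since $E(g^*)=0$, the estimator is unbiased. The last assertion below is their Theorem~2.

\begin{theorem}[General $p$]\label{main}
Assume model \eqref{model} and $E\|X\|^4<\infty$. Then, for every $g\in\mathcal A$,
\begin{equation}\label{pyth}
\var(\hat\tau^2+g)=\var(\Tor)+\var(g-g^*).
\end{equation}
Consequently $\Tor$ is an OOE of $\tau^2$ with respect to $\mathcal A$. If $X$ has moments of all orders, then $\Tor$ is an OOE of $\tau^2$ with respect to $\mathcal G$.
\end{theorem}

When $\var(\Tor)$ is finite, \eqref{pyth} also shows that the optimal correction is almost surely unique. The choice $g=0$ gives the gain over the naive estimator.

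\begin{corollary}\label{gain}
Under model \eqref{model} with $E\|X\|^4<\infty$,
\[
\var(\hat\tau^2)=\var(\Tor)+\frac4n\var\big[(\beta^TX)^2\big].
\]
If the coordinates of $X$ are independent, then
\[
\var\big[(\beta^TX)^2\big]=\sum_{j=1}^p\beta_j^4\big[E(X_{1j}^4)-1\big]+2\sum_{j\ne j'}\beta_j^2\beta_{j'}^2 .
\]
\end{corollary}

The independent case is Corollary~2 of \citet{LAG}, which is proved there by a separate covariance calculation. For Gaussian covariates the gain equals $8\tau^4/n$.

\section{Discussion}\label{sec:disc}

The proof shows why second moments suffice. The naive estimator is affine in each $X_iY_i$, and in a linear model the conditional mean of $X_iY_i$ is quadratic in $X_i$. The polynomial form of the competing corrections plays no role; only their additivity over observations is used.

Additivity cannot be dropped. If $p=1$, $X\sim N(0,1)$, $\epsilon=0$ and $\beta\ne0$, then \eqref{naive} and \eqref{gstar} give
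\[
\Tor-\tau^2=\frac{\beta^2}{n(n-1)}\sum_{i\ne k}(X_i^2-1)(X_k^2-1).
\]
This error is a nonzero multiple of a zero-estimator built from pairs of observations, and subtracting it would remove all the variance. Corrections of that kind are studied by \citet{CF}. Finally, $g^*$ depends on $\beta$, and we do not address whether an estimator computed from the data alone can attain the oracle variance.

\section{Appendix}

\noindent\textbf{\textit{Proof of Theorem \ref{main}}}:\\
Fix $i$. By \eqref{naive} and \eqref{gstar}, collecting the terms that contain observation $i$ gives
\[
\Tor=\frac2n\Big\{Y_i\,X_i^T\overline W_{-i}-(\beta^TX_i)^2\Big\}+R_i,
\]
where $R_i$ is an integrable function of the other observations. Given $X_i$, the factors $Y_i$ and $\overline W_{-i}$ are independent, with means $\beta^TX_i$ and $\beta$. So the expression in braces has conditional mean zero, and
\begin{equation}\label{key}
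E(\Tor\mid X_i)=E(R_i)\quad\text{is a constant.}
\end{equation}

Let $g\in\mathcal A$ and write $\hat\tau^2+g=\Tor+(g-g^*)$. Since $E\|X\|^4<\infty$, we have $g^*\in\mathcal A$, so $g-g^*$ is a sum of square-integrable functions of single $X_i$'s. If $\var(\Tor)=\infty$, both sides of \eqref{pyth} are therefore infinite. Otherwise \eqref{key} shows that $\Tor$ is uncorrelated with each of these functions, and \eqref{pyth} follows. Optimality holds because $\var(g-g^*)\ge0$, and because $g^*\in\mathcal G\subseteq\mathcal A$ when $X$ has moments of all orders. \qed

\bigskip
\noindent\textbf{\textit{Proof of Corollary \ref{gain}}}:\\
Take $g=0$ in \eqref{pyth}. By \eqref{gstar}, $g^*$ is a sum of $n$ i.i.d.\ terms, and $\var(g^*)=\frac4n\var[(\beta^TX)^2]$. If the coordinates of $X$ are independent, then
\[
E\big[(\beta^TX)^4\big]=\sum_j\beta_j^4E(X_{1j}^4)+3\sum_{j\ne j'}\beta_j^2\beta_{j'}^2 .
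\]
Subtracting $\tau^4=\sum_j\beta_j^4+\sum_{j\ne j'}\beta_j^2\beta_{j'}^2$ gives the second formula. \qed

\bigskip
\begin{remark}[The covariance criterion]
Theorem~1 of \citet{LAG} was not used above. It says that a square-integrable $R^*=T+g^*$ is an OOE with respect to a linear space $\mathcal F$ of square-integrable zero-estimators exactly when $\cov(R^*,g)=0$ for all $g\in\mathcal F$. The classical argument for minimum variance unbiased estimators \citep[Section 2.1]{LC} proves this without the positive-definiteness assumption made in that theorem. The competitors of $R^*$ are the estimators $R^*+tg$ with $t\in\mathbb R$ and $g\in\mathcal F$, and
\[
\var(R^*+tg)-\var(R^*)=2t\cov(R^*,g)+t^2\var(g)
\]
is nonnegative for all $t$ if and only if $\cov(R^*,g)=0$.
\end{remark}

\end{document}
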